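# Linear Regression with Unknown Truncation Beyond Learnable Survival Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

In truncated linear regression, a sample $(x,y)$ is observed with an unknown probability $s(x,y)$, and the goal is to estimate the $d$-dimensional regressor $w^\star$. Existing polynomial-time algorithms need $s$ to factor as $a(x)b(y)$, or need Gaussian features and a geometrically simple survival set. Neither condition covers a population divided into two hidden cohorts, each with its own survival set.

We show that it suffices to bound the *rank* of $s$. If $s(x,y)=\sum_{j\le m}a_j(x)b_j(y)$ for arbitrary unknown measurable functions $a_j,b_j$, then $w^\star$ can be estimated to accuracy $\varepsilon$ in $(d/\varepsilon)^{\mathrm{poly}(m)}$ time. The features need only a first moment and a mild continuity property. These survival rules have infinite VC dimension, and the algorithm never learns them. The decomposition may also change at polynomially many unknown values of $y$. We prove that the exponent must grow with $m$.

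For rules that inspect $y$ only through threshold tests, but depend on $x$ arbitrarily, we give a fully polynomial algorithm that needs no continuity. It also learns a Gaussian truncated to an unknown decision tree or union of polynomially many boxes in polynomial time.

## 1 Introduction

Most datasets record only the part of a population that passed some selection procedure. When selection depends on the outcome, least squares is biased, and more data does not remove the bias. Correcting it is the classical problem of *truncated linear regression* [Tob58, DGTZ19].

In this problem, a feature vector $x\in\mathbb R^d$ is drawn from an unknown distribution $\mathcal D$, and the outcome is $y=\langle w^\star,x\rangle+\xi$ with $\xi\sim\mathcal N(0,1)$. The pair is kept with probability $s(x,y)$ and is otherwise lost. We call $s$ the *survival rule*. A survival set is a rule with values in $\{0,1\}$.

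For intuition, consider the astronomical surveys described by Kouridakis, Mehrotra, Kalavasis, and Caramanis [KMKC26, Appendix A]. Targets are divided into cohorts by criteria that the analyst may be unable to reconstruct, and different cohorts are selected differently. A natural model of such a survey is
$$s(x,y)=\sum_{j=1}^m \mathbf 1\{x\in X_j\}\,\mathbf 1\{y\in S_j\},$$
where both the partition $X_1,\dots,X_m$ and the sets $S_1,\dots,S_m$ are unknown and may be very complicated.

**Prior Work.** [KMKC26] give a polynomial-time algorithm for sub-Gaussian features when $s=\mathbf 1\{y\in S^\star\}$ and $S^\star$ is an unknown union of $k$ intervals. It extends to product sets, that is, to a single cohort. For product rules $a(x)b(y)$, the slopes can also be estimated by a classical pairwise likelihood [LQ00, NZL17].

Beyond product rules, efficient algorithms assume Gaussian features and restrict the geometry of the survival set. Lee, Mehrotra, and Zampetakis [LMZ24] need $d^{\mathrm{poly}(1/\varepsilon)}$ time for sets of bounded Gaussian surface area, and polynomial time for one halfspace or one box. Vári-Kakas and Wiedmer [VW26] need $d^{O(\ell)}/\varepsilon^2$ time if a polynomial of degree $\ell$ vanishes on the boundary. These results do not apply to two arbitrary cohorts, where we are not aware of any consistent estimator.

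> **Main Question.** Can $w^\star$ be learned in polynomial time when truncation depends jointly on the features and the outcome, the features are not Gaussian, and the survival rule is too complex to be learned?

**Our Contributions.** We show that it can. We restrict only how much the rule couples $x$ with $y$.

**Definition 1 (Rank).** A survival rule has *rank at most $m$ with $k$ breakpoints* if one can delete $k$ points from $\mathbb R$ so that, on each remaining interval, the functions $s(x,\cdot)$, $x\in\mathbb R^d$, span a space of dimension at most $m$. If these functions are constant on each interval, $s$ is a *threshold rule*.

The following rules have low rank.

- Any $m$ cohorts with arbitrary measurable $X_j$ and $S_j$ give rank at most $m$.
- Suppose one party holds $x$, another holds $y$, and they decide survival by exchanging $c$ bits, using private randomness and unlimited computation. Summing over transcripts shows that the rank is at most $2^c$.
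- Any decision tree or circuit that applies arbitrary tests to $x$, and $k$ distinct threshold tests to $y$, is a threshold rule. It has rank one, whatever its size.

We make three assumptions.

**Assumption 1 (Survival Probability).** $\mathbb E[s(x,y)]\ge\alpha$.

**Assumption 2 (Boundedness).** $\|w^\star\|_2\le B$ and $\mathbb E_{\mathcal D}\|x\|_2\le B$.

**Assumption 3 (Continuity).** For $x\sim\mathcal D$ and every $v\in\mathbb R^d$, $\mathrm d_{\mathsf{TV}}(x,x+v)\le B\|v\|_2$.

The first assumption is standard, and we allow $\alpha$ to be inverse polynomial. The second allows heavy tails. The third holds with $B=1/\tau$ for any distribution convolved with $\mathcal N(0,\tau^2I)$. It cannot simply be dropped, because the coefficient of a binary feature is unidentifiable at rank two (Appendix C).

**Theorem 1.1 (Informal; see Theorem 3.1).** *Suppose Assumptions 1–3 hold and the unknown rule has rank at most $m$ with $k$ breakpoints. Then $w^\star$ can be estimated to accuracy $\varepsilon$ using $(dkB/(\alpha\varepsilon))^{\mathrm{poly}(m)}$ samples and time.*

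The exponent depends on $m$ alone. The theorem also holds for canonical generalized linear models with a continuous outcome and an unknown base density. The exponents of both $d$ and $1/\varepsilon$ have to grow with the rank, the former in the statistical query (SQ) model.

**Theorem 1.2 (Informal; see Theorem C.1).** *At rank $m$, every estimator needs $\varepsilon^{-\Omega(m)}$ samples, and every SQ algorithm has complexity $d^{\Omega(m)}$.*

For threshold rules, continuity is unnecessary, and the intercept and noise variance can be recovered too.

**Theorem 1.3 (Informal; see Theorem B.1 and Corollary B.2).** *Under the assumptions of [KMKC26] on the features and the survival probability, regression under any unknown threshold rule takes time polynomial in all parameters. So does learning a polynomially conditioned Gaussian truncated by an unknown Boolean function of $k$ coordinate thresholds.*

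This contains the main theorem of [KMKC26], whose rule does not depend on $x$. For Gaussians, polynomial time was known for one box [LMZ24] or a constant number of thresholds [VW26].

**Technical Overview.** We describe the proof of Theorem 1.1.

**Approach for rank one.** The observed density is $e^{y\langle w^\star,x\rangle}$ times a kernel of rank $m$. If $m=1$, the kernel cancels when the outcomes of two samples are swapped, and this gives a convex objective. There is no such cancellation for $m\ge2$. We instead look for a vector $w$ such that dividing the observed density by $e^{y\langle w,x\rangle}$ leaves a kernel of low rank. We test this on $O(m^2)$ tiny, roughly evenly spaced bins of outcomes.

**Issue I: Stable identifiability.** The true kernel may have singular values at every scale, so arguments based on nonvanishing minors give no uniform error bound. We therefore replace low rank by a stable property. After the bins are reweighted, an $m$-dimensional space is fixed by a matrix $0\preceq\Pi\preceq I$ with *small diagonal*.

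A wrong $w$ multiplies the true space by $e^{zy}$, where $z=\langle w^\star-w,x\rangle$. For a typical *imaginary* $z$, the resulting space is nearly annihilated by $\Pi$. Hence a certain determinant, which is an entire function of $z$, is large at some point of the imaginary axis. It must then have a large Taylor coefficient of order $O(m^3)$, regardless of the survival rule.

**Issue II: Non-convexity.** The equations for $w$ are not convex. By placing all bins in a short window, we make them polynomial of degree $\mathrm{poly}(m)$, up to negligible error. We then replace each monomial in $w$ by a variable and obtain a linear program. The identifiability proof only multiplies equations by polynomials and adds them, so it applies to every solution of this program.

### 1.1 Related Works

**Truncated Statistics.** Efficient high-dimensional algorithms began with known survival sets [DGTZ18, DGTZ19]. For unknown sets, [KTZ19, LMZ24, KMKC26] bound the complexity of the set, and [DKPZ24] prove SQ lower bounds. The method of [VW26] also avoids learning the set. Like ours, it treats an auxiliary object as an unknown and shows that every solution gives the right parameters. Their class is incomparable to ours: an oblique halfspace has infinite rank, while a set of rank one need not have an algebraic boundary.

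**Semiparametric Selection Models.** Eliminating a product rule by conditioning goes back to Kalbfleisch [Kal78] and Liang and Qin [LQ00]. Ning, Zhao, and Liu [NZL17] give high-dimensional guarantees. We claim no novelty for estimating slopes when $m=1$ and $k=0$.

**Tools.** Lemma 3.3 is a variant of the coherence-reducing reweighting of [CLM+15]. Theorem B.1 uses Stein identities with test functions that vanish on the boundary, as in [LKW22, VW26]. Our SQ lower bound follows the hidden-direction method of [FGR+17, DKS17].

## 2 Preliminaries and Model

**Definition 2 (Truncated Regression Model).** Draw $x\sim\mathcal D$, and then draw $y$ from the Lebesgue density
$$\varphi(y\mid x)=\exp\big(y\langle w^\star,x\rangle-\Lambda(x)\big)\,\kappa(y),$$
where $\Lambda$ is the normalizer. Output $(x,y)$ with probability $s(x,y)$, and otherwise start again. The distribution $\mathcal D$, the function $\kappa$, and the measurable rule $s$ are unknown. We write $P$ for the law of the output.

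Linear regression with standard Gaussian noise and intercept $c$ has $\kappa(y)=e^{cy-y^2/2}$. Expectations without a subscript refer to the model before truncation.

We use the multivariate Remez inequality.

**Fact 2.1 ([BG73]).** *Let $\mathcal K\subset\mathbb R^d$ be a convex body and let $E\subseteq\mathcal K$ have positive volume. Every real polynomial $F$ of degree at most $D$ satisfies*
$$\sup_{\mathcal K}|F|\le\big(4d\,\mathrm{vol}(\mathcal K)/\mathrm{vol}(E)\big)^D\sup_E|F|.$$

## 3 Our Results

We bound all parameters by a single number $K$.

**Theorem 3.1.** *Let $s$ have rank at most $m$ with $k$ breakpoints. Let $K\ge\max\{100,d,m,k,1/\varepsilon\}$ be an integer such that*
$$\mathbb E[s]\ge 1/K,\qquad \|w^\star\|_2,\ \mathbb E\|x\|_2,\ \mathbb E|y|,\ \sup\varphi\ \le K,\qquad \mathrm d_{\mathsf{TV}}(x,x+v)\le K\|v\|_2\ \text{ for all }v.$$
*Given $K,m,k$ and $\delta\in(0,1/2)$, Algorithm 1 uses $K^{O(m^3\log 2m)}\log(1/\delta)$ samples from $P$ and $K^{O(m^7\log 2m)}\log(1/\delta)$ time. With probability at least $1-\delta$, its output satisfies $\|\widehat w-w^\star\|_2\le\varepsilon$.*

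**Parameters.** Let $C\ge 11$ be a sufficiently large absolute integer constant, and set
$$N=10m^2,\quad M=4N,\quad r=66mN,\quad R=K^3,\quad H_0=K^{-C},\quad H_1=H_0M^{-6\log_2K}.$$
Let $\eta$ be the largest number of the form $H_0M^{-j}$, $j\in\mathbb N$, that is at most $H_1^{4r}$. Then $1/\eta$ is an integer of size $K^{O(m^3\log 2m)}$. Partition $[-R,R)$ into *windows* of length $H_0$, and the windows into *bins* of length $\eta$. A window is *clean* if its interior contains no breakpoint.

> **Algorithm 1: Learning $w^\star$ under low-rank truncation**
>
> 1. Estimate the moments of $x$ up to degree $24r$ in every bin.
> 2. Find a comb in each of $2k+1$ different windows (Section 3.1).
> 3. For each comb, go through all certificates with entries in $\eta\mathbb Z$ (Section 3.2) until the linear program (L1)–(L3) has a solution $\mathcal L$ (Section 3.3). Record $(\mathcal L[w_1],\dots,\mathcal L[w_d])$. If no program is feasible, record $0$.
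> 4. Return the coordinate-wise median of the recorded vectors.

**Outline of This Section.** The next three subsections define these objects and state their guarantees. The proofs of the lemmas are in Appendix A.

### 3.1 Reducing to Finitely Many Outcomes

Let $\rho(x,y)=\mathbf 1\{\|x\|_2\le R\}\,\varphi(y\mid x)s(x,y)/\mathbb E[s]$, so that $0\le\rho\le K^2$. For a bin $I$ with left endpoint $y_I$, define
$$p_I(x)=\frac1\eta\int_I e^{-(y-y_I)\langle w^\star,x\rangle}\rho(x,y)\,dy .$$
The exponent is at most $\eta K^4$ in absolute value on the support of $\rho$, so $0\le p_I\le2K^2$. Let $\widehat{\mathbb E}[x^\mu p_I]$ be the sample average of $\eta^{-1}x^\mu\mathbf 1\{y\in I,\|x\|_2\le R\}$, and extend $\widehat{\mathbb E}$ linearly. A bin is *heavy* if $\widehat{\mathbb E}[p_I]\ge1/(4R)$.

A *comb* consists of $N$ heavy bins in one window, with left endpoints $y_0+Hu_1,\dots,y_0+Hu_N$, where
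$$H\in[H_1,H_0],\qquad u_i\in[0,1],\qquad |u_i-u_j|\ge 1/(4N)\ \text{ for } i\ne j. \tag{1}$$
For a comb, let $U=\mathrm{diag}(u_i)$, collect its functions $p_I$ in a vector $p(x)\in\mathbb R^N$, and set
$$g(x)=e^{-H\langle w^\star,x\rangle U}p(x).$$

For a power series $F=\sum F_{\nu\mu}w^\nu x^\mu$, let $\|F\|=\sum|F_{\nu\mu}|R^{|\nu|+|\mu|}$. This norm is submultiplicative.

**Lemma 3.2 (Combs).** *With $K^{O(r)}\eta^{-O(1)}\log(1/\delta)$ samples, the following hold with probability at least $1-\delta$.*

1. *For every bin $I$ and every polynomial $F(x)$ of degree at most $24r$, $|\widehat{\mathbb E}[Fp_I]-\mathbb E[Fp_I]|\le\eta K^7\|F\|$.*
2. *Combs in $2k+1$ different windows can be found in time $\mathrm{poly}(1/\eta)$.*
3. *Every comb satisfies $0\le g_i\le K^3$ and $\mathbb E[g_i]\ge K^{-4}$ for all $i$. If its window is clean, all vectors $g(x)$ lie in one subspace $V\subseteq\mathbb R^N$ of dimension at most $m$.*

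We condition on this event from now on.

### 3.2 Certifying Low Rank

A *certificate* is a pair $(W,\Pi)$ of real $N\times N$ matrices such that

- $W$ is diagonal with entries in $[0,1]$, at least one of which equals $1$; and
- $0\preceq\Pi\preceq I$ and $\Pi_{ii}\le1/(8m)$ for all $i$.

**Lemma 3.3 (Reweighting).** *For every subspace $V\subseteq \mathbb R^N$ of dimension at most $m$, there is a certificate with $\max_i\Pi_{ii}\le1/(9m)$ such that $(I-\Pi)Wv=0$ for all $v\in V$.*

**Key Lemma: Certificates Constrain the Tilt.** The next lemma turns the vector equation $(I-\Pi)e^{zU}v=0$, in which $v$ is unknown, into a nondegenerate scalar equation for $z$. Its bounds depend only on $m$.

**Lemma 3.4.** *Let $U$ satisfy (1), let $\Pi$ belong to a certificate, let $V'\subseteq\mathbb R^N$ be a nonzero subspace of dimension at most $m$, and let $i\in[N]$. There are entire functions $f(z)=\sum f_lz^l$ and $\lambda(z)=\sum\lambda_lz^l$, with $f_l\in\mathbb R$ and $\lambda_l\in\mathbb R^{1\times N}$, such that*

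1. *$\lambda(z)(I-\Pi)e^{zU}v=f(z)\,v_i$ for all $v\in V'$ and $z\in\mathbb C$;*
2. *$|f_l|\le(em)^l$ and $\|\lambda_l\|_2\le(em)^l$ for all $l\ge0$;*
3. *$|f_\ell|\ge(12N)^{-r}/(4r+4)$ for some $\ell\le r$.*

### 3.3 Learning $w^\star$ via Linear Programming

Fix a comb and a certificate. Treat $w$ as a formal variable, and define
$$Z=\sum_{l=0}^{4r}\frac{(-H\langle w,x\rangle U)^l}{l!},\qquad \zeta=(K^{10}H)^{4r}.$$
The program has two kinds of variables. The first are numbers $\mathcal L[w^\nu]$ for $|\nu|\le24r$. The second are probability distributions $\pi_1,\dots,\pi_d$ on the grid $\eta\mathbb Z\cap[-K,K]$. We extend $\mathcal L$ linearly, treating functions of $x$ as scalars. The constraints are:

- **(L1)** $\mathcal L[1]=1$ and $|\mathcal L[w^\nu]|\le R^{|\nu|}$ for all $\nu$.
- **(L2)** $\mathcal L[w_a^j]=\mathbb E_{t\sim\pi_a}[t^j]$ for all $a\in[d]$ and $j\le r$.
- **(L3)** $\big\|\widehat{\mathbb E}\,\mathcal L[q\,(I-\Pi)WZp]\big\|_\infty\le\zeta\|q\|$ for every monomial $q(w,x)$ of total degree at most $16r$.

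These constraints are linear, and their coefficients are computable from the estimated moments.

**Lemma 3.5 (Feasibility).** *For a comb in a clean window, the program is feasible for some certificate with entries in $\eta\mathbb Z$.*

**Lemma 3.6 (Soundness).** *For a comb in a clean window and any certificate, every solution satisfies $|\mathcal L[w_a]-w_a^\star|\le K^{-2}$ for all $a\in[d]$.*

*Proof of Theorem 3.1.* At least $k+1$ of the $2k+1$ windows are clean. By Lemmas 3.5 and 3.6, every coordinate of the median is within $K^{-2}$ of the truth. Hence $\|\widehat w-w^\star\|_2\le\sqrt d/K^2\le\varepsilon$. The sample bound comes from Lemma 3.2. There are $\eta^{-O(N^2)}$ certificates on the grid, and each program has size $K^{O(r)}\eta^{-O(1)}$. This gives the time bound. ∎

## 4 Conclusion

Regression under unknown joint truncation takes polynomial time whenever the survival rule has bounded rank, even though such rules cannot be learned. We have not optimized the exponents, and Algorithm 1 is far from practical. The optimal sample exponent lies between $\Omega(m)$ and $O(m^3\log 2m)$. Our lower bounds use randomized rules, and we have not proved them for survival sets. Finally, the algorithm relies on short windows of outcomes, so Poisson regression under low-rank truncation remains open.

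## A Detailed Proof of Main Result (Theorem 3.1)

In this appendix, constants hidden by $O(\cdot)$ are absolute and do not depend on $C$. We often use $N\le K^3$, $K^{10}H\le1/2$, and $\eta\le H^{4r}=K^{-40r}\zeta$.

### A.1 Proof of Lemma 3.2 (Combs)

*Part 1.* Let $\bar p_I(x)=\eta^{-1}\int_I\rho(x,y)\,dy$. The average $\widehat{\mathbb E}[x^\mu p_I]$ has mean $\mathbb E[x^\mu\bar p_I]$, and its terms are bounded by $R^{24r}/\eta$. There are at most $(2R/\eta)(d+1)^{24r}$ such averages. By Hoeffding's inequality and a union bound, all of them are within $\eta$ of their means, even after rounding to multiples of $\eta^2$. Since $|p_I-\bar p_I|\le2\eta K^6$, the total error for $x^\mu$ is at most $\eta K^7R^{|\mu|}$. Sum over the monomials of $F$.

*Part 2.* Truncation increases probabilities by a factor of at most $K$. Markov's inequality therefore gives $P(\|x\|_2\le R,\ |y|<R)\ge1-2/K\ge0.98$. A bin that is not heavy carries at most $\eta/(3R)$ of this mass, so all such bins together carry at most $2/3$. Since $\rho\le K^2$, the heavy bins have total length at least $0.3K^{-2}$.

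Call a window *dense* if heavy bins fill at least a $K^{-6}$ fraction of it. The other windows contain heavy bins of total length at most $2K^{-3}$. So the dense windows have total length at least $K^{-3}$, and there are at least $K^{C-3}\ge2k+1$ of them.

Start from a dense window and split the current interval into $M$ equal parts. If at most $M/2$ parts contain a heavy bin, move to the part with the most heavy bins and repeat. Each move at least doubles the fraction of heavy bins, so there are at most $6\log_2K$ moves. All parts encountered are unions of bins, because $\eta\le H_1/M$.

We stop at an interval of length $H\in[H_1,H_0]$ in which more than $2N$ parts contain a heavy bin. Choose $N$ pairwise non-adjacent such parts and one heavy bin in each. They form a comb.

*Part 3.* We have $p_i/2\le g_i\le2p_i\le4K^2$. By heaviness and Part 1, $\mathbb E[p_i]\ge1/(8R)$. This gives both bounds. Finally, for the $i$-th bin $I_i$ of the comb,
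$$g_i(x)=c(x)\int_{I_i}\kappa(y)s(x,y)\,dy,\qquad c(x)=\frac{\mathbf 1\{\|x\|_2\le R\}\,e^{y_0\langle w^\star,x\rangle-\Lambda(x)}}{\eta\,\mathbb E[s]}.$$
Thus $g(x)$ is a scalar multiple of the image of $s(x,\cdot)$ under a fixed linear map. On the interior of a clean window, the functions $s(x,\cdot)$ span a space of dimension at most $m$. ∎

### A.2 Proof of Lemma 3.3 (Reweighting)

Write $V$ as the column space of an $N\times m$ matrix $A$, and let $\theta=1/(9m)$. For $\tau\in(-\infty,0]^N$, let $W=\mathrm{diag}(e^{\tau_i/2})$. Fix $\beta>0$ and define
$$\Phi(\tau)=\log\det(\beta I+A^\top W^2A)-\theta\sum_i\tau_i,\qquad \Pi=WA(\beta I+A^\top W^2A)^{-1}A^\top W.$$
Then $0\preceq\Pi\preceq I$, $\operatorname{tr}\Pi\le m$, and $\partial\Phi/\partial\tau_i=\Pi_{ii}-\theta$.

Since $\Phi(\tau)\ge m\log\beta+\theta\|\tau\|_1$, the function $\Phi$ attains its minimum. At a minimizer, $\Pi_{ii}\le\theta$ for all $i$, with equality whenever $\tau_i<0$. As $N\theta>m$, some $\tau_i$ equals $0$. So $(W,\Pi)$ is a certificate with $\max_i\Pi_{ii}\le\theta$.

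The singular values of $(I-\Pi)WA$ are $\beta\sigma/(\beta+\sigma^2)\le\sqrt\beta$, where $\sigma$ ranges over those of $WA$. Certificates with $\max_i\Pi_{ii}\le\theta$ form a compact set. Any limit point as $\beta\to0$ proves the lemma. ∎

### A.3 Proof of Lemma 3.4 (Key Lemma)

Let the columns of $A$ be an orthonormal basis of $V'$. Define
$$G(z)=A^\top e^{-zU}(I-\Pi)e^{zU}A,\qquad f(z)=\det G(z),\qquad \lambda(z)=e_i^\top A\,\mathrm{adj}(G(z))\,A^\top e^{-zU}.$$

*Part 1.* Write $v=Aa$ and use $\mathrm{adj}(G)\,G=f\cdot I$.

*Part 2.* One of $\|e^{zU}\|_{\rm op}$ and $\|e^{-zU}\|_{\rm op}$ is at most $1$, and the other is at most $e^{|z|}$. So $\|G(z)\|_{\rm op}\le e^{|z|}$ and $\|\mathrm{adj}\,G(z)\|_{\rm op}\le e^{(m-1)|z|}$. Hence $|f(z)|$ and $\|\lambda(z)\|_2$ are at most $e^{m|z|}$, which settles $l=0$. For $l\ge1$, Cauchy's estimate on the circle of radius $l/m$ gives
$$|f_l|,\ \|\lambda_l\|_2\le(em/l)^l. \tag{2}$$

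*Part 3.* For real $\omega$, the matrix $e^{\mathrm i\omega U}A$ has orthonormal columns. Thus $G(\mathrm i\omega)=I-X(\omega)$, where
$$X(\omega)=(e^{\mathrm i\omega U}A)^*\,\Pi\,(e^{\mathrm i\omega U}A)\quad\text{satisfies}\quad0\preceq X(\omega)\preceq I.$$
It follows that $f(\mathrm i\omega)\ge1-\operatorname{tr}X(\omega)$. Moreover,
$$\operatorname{tr}X(\omega)=\sum_{j,j'}(AA^\top)_{jj'}\,\Pi_{jj'}\,e^{\mathrm i\omega(u_{j'}-u_j)}.$$

Let $\gamma=1/(4N)$, and draw $\omega$ from the Fejér density $(1-\cos\gamma\omega)/(\pi\gamma\omega^2)$. Its characteristic function is $(1-|u|/\gamma)_+$. By (1), all terms with $j\ne j'$ have mean zero, so
$$\mathbb E_\omega\operatorname{tr}X(\omega)=\sum_j(AA^\top)_{jj}\Pi_{jj}\le m\cdot\frac1{8m}=\frac18.$$
Therefore $\Pr[\operatorname{tr}X>1/2]\le1/4$. Also $\Pr[|\omega|>12N]\le4/(3\pi)<1/2$. Hence some $\omega$ with $|\omega|\le12N$ has $f(\mathrm i\omega)\ge1/2$.

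For $l>r=66mN$, inequality (2) gives $|f_l|(12N)^l\le2^{-l}$. These terms contribute at most $1/4$ to $f(\mathrm i\omega)$. So $\sum_{l\le r}|f_l|(12N)^l\ge1/4$, which proves Part 3. ∎

### A.4 Proof of Lemma 3.5 (Feasibility)

We first compare (L3) with its exact version. Let $\mathcal L$ satisfy (L1), and extend it to all monomials in any way that preserves (L1). For every power series $F$ of finite norm and every $\|x\|_2\le R$,
$$|\mathcal L[F](x)|\le\|\mathcal L[F]\|\le\|F\|. \tag{3}$$
Define the residual
$$\mathrm{res}(w,x)=(I-\Pi)We^{-H\langle w,x\rangle U}p(x).$$
The polynomial $\langle w,x\rangle$ has norm at most $K^7$. So each diagonal entry of $Z$ and of $e^{-H\langle w,x\rangle U}$ has norm at most $2$, and corresponding entries differ by at most $(K^7H)^{4r}$ in norm. The entries of $(I-\Pi)W$ lie in $[-1,1]$. By Lemma 3.2(1) and (3), every monomial $q$ of degree at most $16r$ satisfies
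$$\big\|\widehat{\mathbb E}\,\mathcal L[q(I-\Pi)WZp]-\mathbb E\,\mathcal L[q\,\mathrm{res}]\big\|_\infty\le N\big(2\eta K^7+2K^2(K^7H)^{4r}\big)\|q\|\le\tfrac12\zeta\|q\|. \tag{4}$$

Now let $(W_0,\Pi_0)$ be given by Lemma 3.3 for the space $V$ of Lemma 3.2(3). Its residual at $w=w^\star$ is $(I-\Pi_0)W_0\,g(x)=0$ for every $x$.

Round the entries of $w^\star$, of $W_0$, and of $(1-2N\eta)\Pi_0+N\eta I$ to $\eta\mathbb Z$, preserving symmetry. Call the results $w^\circ$, $W$, and $\Pi$. The last rounding error has operator norm at most $N\eta$. So $0\preceq\Pi\preceq I$ and $\Pi_{ii}\le 1/(9m)+(N+1)\eta\le1/(8m)$, and $(W,\Pi)$ is a certificate. Each rounded quantity moved by at most $K^{O(1)}\eta$, and a direct estimate gives $\|\mathrm{res}(w^\circ,x)\|_\infty\le K^{10}\eta\le\zeta/2$ for every $x$.

Let $\mathcal L$ be evaluation at $w^\circ$, and let $\pi_a$ be the point mass at $w_a^\circ$. Then (L1) and (L2) hold. Since $|q(w^\circ,x)|\le\|q\|$ for $\|x\|_2\le R$, inequality (4) gives (L3). ∎

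### A.5 Proof of Lemma 3.6 (Soundness)

The continuity assumption is used only in the following lemma.

**Lemma A.1.** *Let $h:\mathbb R^d\to[0,K^3]$ vanish for $\|x\|_2>R$ and satisfy $\mathbb E[h]\ge K^{-4}$. Let $F$ be a polynomial of degree at most $D$, where $D\ge1$. For every unit vector $v$, each coefficient of $t\mapsto F(tv)$ is at most $K^{O(D)}\,\mathbb E[F^2h]^{1/2}$ in absolute value.*

*Proof.* Let $\gamma^2=2K^4\,\mathbb E[F^2h]$ and $E=\{x:\|x\|_2\le R,\ |F(x)|\le\gamma\}$. Markov's inequality gives $\mathbb E[h\mathbf 1_E]\ge K^{-4}/2$, so $\mathcal D(E)\ge K^{-7}/2$.

Let $u$ be independent of $x$ and uniform in the ball of radius $K^{-9}$. By continuity, $\Pr[x+u\in E]\ge K^{-7}/2-K^{-8}\ge K^{-8}$. Hence $E$ fills at least a $K^{-8}$ fraction of some ball of radius $K^{-9}$, whose center $x_0$ has norm at most $R+1$. By Fact 2.1, $|F|\le(4dK^8)^D\gamma$ on this ball.

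Next apply Fact 2.1 in dimension one to each segment of half-length $R+2$ centered at $x_0$. These segments cover the unit ball, so $|F|\le K^{O(D)}\gamma$ there. Finally, a univariate polynomial of degree $D$ that is bounded by $1$ on $[-1,1]$ has coefficients of size $2^{O(D)}$. ∎

Now fix a solution $\mathcal L$, and extend it by zero to monomials of higher degree. By (L3), (4), and linearity,
$$\|\mathbb E\,\mathcal L[q\,\mathrm{res}]\|_\infty\le2\zeta\|q\|\quad\text{for every polynomial }q(w,x)\text{ of degree at most }16r. \tag{5}$$

*Step 1: A scalar identity.* Choose $i$ with $W_{ii}=1$. The space $V'=WV$ is nonzero because $\mathbb E[g_i]>0$. Take $f,\lambda,\ell$ from Lemma 3.4 for $V'$ and $i$. Let $\Delta=\langle w^\star-w,x\rangle$, so that $\|\Delta\|\le K^8$. Diagonal matrices commute, so $\mathrm{res}=(I-\Pi)e^{H\Delta U}Wg(x)$. Lemma 3.4(1) gives
$$\lambda(H\Delta)\,\mathrm{res}=f(H\Delta)\,g_i(x). \tag{6}$$
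For each $x$, this is an identity between absolutely convergent power series in $w$.

*Step 2: A polynomial that nearly vanishes on the data.* Let $\tilde f$ and $\tilde\lambda$ be the Taylor polynomials of $f$ and $\lambda$ of degree $4r$, evaluated at $H\Delta$. By Lemma 3.4(2), the $l$-th term of each series has norm at most $(K^{10}H)^l$. So $\tilde f$ and the entries of $\tilde\lambda$ have norm at most $2$. They differ from $f(H\Delta)$ and the entries of $\lambda(H\Delta)$ by at most $\zeta$ in norm. Define
$$F(x)=\mathcal L[\Delta^{r-\ell}\tilde f],\qquad Q=F(x)\,\Delta^{r-\ell}.$$
Then $\deg F\le5r$, $\|Q\|\le2K^{16r}$, and the entries of $Q\tilde\lambda$ have degree at most $15r$. Writing $\approx$ for equality up to an additive $K^{O(r)}\zeta$, we obtain
$$\mathbb E[F^2g_i]=\mathbb E\,\mathcal L[Q\tilde f g_i]\approx\mathbb E\,\mathcal L[Qf(H\Delta)g_i]=\mathbb E\,\mathcal L[Q\lambda(H\Delta)\,\mathrm{res}]\approx\mathbb E\,\mathcal L[Q\tilde\lambda\,\mathrm{res}]\approx0.$$
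The first two approximations use (3) and the bounds on $g$ and $p$. The middle equality is (6), and the last step is (5). Therefore $\mathbb E[F^2g_i]\le K^{O(r)}H^{4r}$.

*Step 3: Reading off a coordinate.* By (L2), the coefficient of $t^r$ in $F(te_a)$ is
$$f_\ell H^\ell\,\mathcal L[(w_a^\star-w_a)^r]=f_\ell H^\ell\,\mathbb E_{t\sim\pi_a}[(w_a^\star-t)^r].$$
Lemma A.1 with $h=g_i$ bounds its absolute value by $K^{O(r)}H^{2r}$. Lemma 3.4(3) gives $|f_\ell|H^\ell\ge K^{-O(r)}H^r$. Hence
$$\mathbb E_{t\sim\pi_a}[(w_a^\star-t)^r]\le(K^cH)^r$$
for an absolute constant $c$ that does not depend on $C$. Since $r$ is even, Jensen's inequality yields $|\mathcal L[w_a]-w_a^\star|\le K^cH\le K^{c-C}$. Choosing $C\ge c+2$ completes the proof. ∎

## B Further Results for Threshold Rules

### B.1 Regression without Continuity

Here the features may be discrete and may include a constant coordinate.

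**Theorem B.1.** *Let $y=\langle w^\star,x\rangle+\sigma\xi$ with $\xi\sim\mathcal N(0,1)$ and $\sigma$ unknown. Let $s$ be an unknown threshold rule with $k$ breakpoints. Suppose a known $K\ge\max\{100,d,k,1/\varepsilon\}$ satisfies*
$$\mathbb E[s]\ge1/K,\qquad\|w^\star\|_2,\ \sigma,\ 1/\sigma\le K,\qquad\mathbb E\|x\|_2^4\le K^4,\qquad\mathbb E_P[xx^\top]\succeq I/K.$$
*Then $w^\star$ and $\sigma$ can be estimated to accuracy $\varepsilon$, with probability $1-\delta$, using $K^{O(1)}\log(1/\delta)$ samples and time.*

*Proof.* Let $z=(x,y)$ and $\theta^\star=(w^\star,-1)/\sigma^2$. Then $\|\theta^\star\|_2\le K^4$, and the conditional density of $y$ satisfies $\partial_y\log\varphi=\langle\theta^\star,z\rangle$. The last coordinate of $\theta^\star$ has magnitude at least $K^{-2}$, so it suffices to estimate $\theta^\star$ to a sufficiently small inverse polynomial accuracy. Note that $P$ has density at most $K^2$ with respect to the product of $\mathcal D$ and Lebesgue measure.

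*Conditioning.* We claim that $\mathbb E_P[zz^\top]\succeq\beta I$ for $\beta=K^{-14}$. Let $(v,c)$ be a unit vector and $Y=\langle v,x\rangle+cy$.

- If $|c|\ge K^{-4}$, the density bound gives $P(|Y|\le|c|/(4K^2))\le1/2$. So $\|Y\|_{L^2(P)}\ge K^{-7}$.
- Otherwise, $\|y\|_{L^2(P)}\le K^3$ gives $\|Y\|_{L^2(P)}\ge\|v\|_2/\sqrt K-1/K\ge K^{-7}$.

*Local equations.* Since $\mathbb E_P\|z\|_2^4\le K^{O(1)}$, we can fix an integer $L=K^{O(1)}$ with $\mathbb E_P[\|z\|_2^2\mathbf 1\{\|z\|_2>L\}]\le\beta/2$. Let $\chi=\mathbf 1\{\|x\|_2\le L\}$. For an integer $1/h$ and integers $|j|\le L/h$, define
$$\psi_j(y)=(1-|y/h-j|)_+,\qquad\Gamma_j=\mathbb E_P[\chi\psi_jzz^\top],\qquad b_j=-\mathbb E_P[\chi\,\partial_y(\psi_jz)].$$
The functions $\psi_j$ sum to $1$ on $[-L,L]$, so $\sum_j\Gamma_j\succeq(\beta/2)I$.

Call $j$ *bad* if $((j-1)h,(j+1)h)$ contains a breakpoint, and *good* otherwise. For good $j$, the function $s(x,\cdot)$ is constant on this interval for every $x$. Integrating by parts in $y$ at fixed $x$ gives $\Gamma_j\theta^\star=b_j$. There are at most $2k$ bad indices, and each has $\|\Gamma_j\|_{\rm op}\le10hK^2L^2$. Fix $h=K^{-O(1)}$ so that these norms sum to at most $\beta/8$.

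*Aggregation.* Let $\Psi(\theta)=\sum_j\|\Gamma_j\theta-b_j\|_2$ and $u=\theta-\theta^\star$. By the triangle inequality,
$$\Psi(\theta)-\Psi(\theta^\star)\ge\sum_{j\text{ good}}\|\Gamma_ju\|_2-\sum_{j\text{ bad}}\|\Gamma_ju\|_2\ge\Big\|\sum_j\Gamma_ju\Big\|_2-2\sum_{j\text{ bad}}\|\Gamma_ju\|_2\ge\frac\beta4\|u\|_2 .$$
The entries of the $\Gamma_j$ and $b_j$ are $K^{O(1)}$ expectations of variables bounded by $K^{O(1)}$. By Hoeffding's inequality, $\mathrm{poly}(K/\gamma)\log(1/\delta)$ samples make the empirical version of $\Psi$ uniformly $\gamma$-close to $\Psi$ on $\{\|\theta\|_2\le K^4\}$. It is convex, so we can minimize it over this ball to within $\gamma$ in polynomial time. The result is within $12\gamma/\beta$ of $\theta^\star$. Take $\gamma=K^{-O(1)}$ sufficiently small. ∎

### B.2 The Gaussian Case

**Corollary B.2.** *Let $S\subseteq\mathbb R^d$ be any Boolean function of $k$ tests of the form $X_i\le c$, where neither the function nor the tests are known. Suppose $K\ge\max\{100,d,k,1/\varepsilon\}$, $\|\mu\|_2\le K$, $I/K\preceq\Sigma\preceq KI$, and $S$ has mass at least $1/K$ under $\mathcal N(\mu,\Sigma)$. From samples conditioned on $S$, one can estimate $\mu$ and $\Sigma$ to Euclidean and Frobenius error $\varepsilon$, with probability $1-\delta$, in time $K^{O(1)}\log(1/\delta)$.*

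A union of $t$ axis-aligned boxes is the case $k=2dt$.

*Proof.* For each $i$, let $y=X_i$ and $x=(X_{-i},1)$. This is a Gaussian regression under a threshold rule. Its vector $\theta^\star$ consists of the $i$-th row of $-\Sigma^{-1}$ and the number $(\Sigma^{-1}\mu)_i$.

The hypotheses of Theorem B.1 hold with $K^{O(1)}$ in place of $K$, and only the last one needs an argument. For a unit vector $v$, the variable $Y=\langle v,x\rangle$ is Gaussian (possibly constant) before truncation, with $\mathbb E[Y^2]\ge K^{-O(1)}$. Every such variable satisfies $\Pr[Y^2\le t^2\,\mathbb E Y^2]=O(t)$. If $t$ is a small multiple of $1/K$, this event has probability at most $1/2$ after truncation. So $\mathbb E_P[Y^2]\ge K^{-O(1)}$.

We thus obtain $\Sigma^{-1}$ and $\Sigma^{-1}\mu$ to any inverse polynomial accuracy. Inverting increases the error by a factor of $K^{O(1)}$. ∎

## C Necessity of Assumption 3 and of the Dependence on the Rank

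Let $\phi$ denote the standard Gaussian density. All examples below have standard Gaussian noise and no breakpoints.

**Continuity.** Let $x$ be uniform on $\{0,1\}$. For $w\in[0,1]$, let $s_w(x,y)=e^{-2}e^{-wxy+w^2x^2/2}$ when $x\in\{0,1\}$ and $|y|\le1$, and $0$ otherwise. This rule has rank at most two and constant survival probability. With $w^\star=w$, the observed density is proportional to $\phi(y)\mathbf 1\{|y|\le1\}$ for every $w$. So $w^\star$ is not identifiable.

**Rank.** An SQ query of tolerance $\tau$ is a function $q$ with values in $[-1,1]$. It is answered by any number within $\tau$ of $\mathbb E_P[q]$.

**Theorem C.1.** *Fix $m\ge2$, and consider rules of rank at most $m$ with survival probability at least $1/5$.*

1. *Let $x$ be uniform on $[-1,1]$ and $0<\varepsilon\le1/4$. Distinguishing $w^\star=0$ from $w^\star=\varepsilon$ with probability $2/3$ requires $\Omega(\varepsilon^{-2m})$ samples.*
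2. *There is $\varepsilon_m>0$ such that the following holds for $x\sim\mathcal N(0,I_d)$ and all large $d$. An SQ algorithm that estimates $w^\star$ to accuracy $\varepsilon_m/2$ with probability $2/3$ needs $2^{\Omega(\sqrt d)}$ queries or a query of tolerance below $2d^{-(m-1)/8}$.*

*Proof of Part 1.* For $w\in\{0,\varepsilon\}$, let
$$s_w(x,y)=\tfrac12\,\mathbf 1\{|x|,|y|\le1\}\;e^{w^2x^2/2}\sum_{l<m}\frac{(-wxy)^l}{l!}.$$
This rule has rank at most $m$. It lies in $[0.35,0.67]$ on the square $[-1,1]^2$, so the survival probability exceeds $1/5$. With $w^\star=w$, the observed density on the square is proportional to
$$\phi(y)\,e^{wxy}\sum_{l<m}\frac{(-wxy)^l}{l!}=\phi(y)\big(1+O(w^m)\big).$$
The two observed laws therefore have squared Hellinger distance $O(\varepsilon^{2m})$, which gives the bound.

*Proof of Part 2.* For $|y|\le1$, let
$$c_y(t)=1+\mathbf 1\{|t|\le1\}\sum_{j=0}^{m-2}b_j(y)t^j,\qquad L_y(t)=e^{\varepsilon yt-\varepsilon^2t^2/2}\,c_y(t).$$
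Choose $b(y)$ so that $\mathbb E[t^lL_y(t)]=\mathbb E[t^l]$ for $t\sim\mathcal N(0,1)$ and $0\le l\le m-2$. This is a square linear system whose entries are continuous in $(\varepsilon,y)$. At $\varepsilon=0$, its matrix is a positive definite Gram matrix and its solution is $0$. So for a small $\varepsilon=\varepsilon_m>0$, it has a solution continuous in $y$ with $\sum_j|b_j(y)|\le1/2$ for all $|y|\le1$. Then $0\le L_y\le\frac32\sqrt e<3$.

For a unit vector $v$, let $w^\star=\varepsilon v$ and $s_v(x,y)=\frac12\mathbf 1\{|y|\le1\}\,c_y(\langle v,x\rangle)$. This rule has rank at most $m$, and its survival probability is $\frac12\int_{-1}^1\phi>1/3$. Let $P_0$ be the product of $\mathcal N(0,I_d)$ and a standard Gaussian conditioned on $[-1,1]$. The observed law $P_v$ has density $L^v=L_y(\langle v,x\rangle)$ with respect to $P_0$.

The Hermite expansion of $L_y-1$ has no terms of degree below $m-1$, and its squared norm is at most $2$. Hence
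$$\big|\mathbb E_{P_0}[(L^v-1)(L^{v'}-1)]\big|\le2|\langle v,v'\rangle|^{m-1}.$$

Take $2^{\Omega(\sqrt d)}$ unit vectors with pairwise inner products at most $d^{-1/4}$ in absolute value; random vectors have this property. Let $\tau=2d^{-(m-1)/8}$. Suppose a query $q$ satisfies $|\mathbb E_{P_v}q-\mathbb E_{P_0}q|>\tau$ for $j$ of these vectors. Applying Cauchy–Schwarz to $q$ and the corresponding signed sum of the functions $L^v-1$ gives
$$j^2\tau^2\le2j+2j^2d^{-(m-1)/4}=2j+j^2\tau^2/2.$$
So $j\le4/\tau^2$.

Answer every query by its mean under $P_0$. After $n$ queries of tolerance at least $\tau$, these answers are valid for all but $4n/\tau^2$ of the vectors. The vectors are more than distance $1$ apart, so the output is within $\varepsilon/2$ of at most one $\varepsilon v$. Succeeding with probability $2/3$ for a uniformly random $v$ therefore requires $n\ge\tau^2\,2^{\Omega(\sqrt d)}=2^{\Omega(\sqrt d)}$. ∎
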